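# The Exact Cost of Patching for In-Context Learning with Covariates in Deep Linear Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Foundation models for time series forecasting often pack $p$ consecutive time steps into one token. Dange et al. (2024) showed that such patching hurts in-context regression on covariates: one unbiased linear attention head has at least $p/2$ times the optimal error. We determine the cost of patching for every depth and number of heads, without assuming unbiasedness. Let layer $\ell$ have $m_\ell$ heads, and let $K=\frac12(\prod_\ell(2m_\ell+1)-1)$. Given $N$ patches, a linear transformer of any width with full attention over the history has effective sample size at most $Np-(N-K)_+(p-K)_+$. With prefix tokens and a nonlinear output head, this bound is attained with the exact leading constant, uniformly in the patch length, depth and head counts. On long histories, patching therefore multiplies the optimal error by exactly $\max\{1,p/K\}$. Without these two additions, the same law holds within a factor of 9 at every depth of at least two. Hence depth logarithmic in $p$ is necessary and sufficient to remove the cost. With a causal mask and a nonlinear output head, two layers suffice, with a number of heads that does not depend on $p$.

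## 1. Introduction

A forecaster for a time series with covariates sees past pairs $(x_1,y_1),\dots,(x_n,y_n)$ and must predict the target at a new covariate $x\in\mathbb R^d$. Each series has its own relation between covariates and targets. A foundation model (FM) that is used without fine-tuning has to infer this relation by in-context learning (ICL).

Many FMs shorten their input by grouping $p$ time steps into one token, called a patch. Dange et al. (2024) showed that this has a statistical price. For linear regression with noise variance $\sigma^2$, a single linear attention head whose estimate is unbiased has error at least $\frac p2\cdot\frac{\sigma^2d}{n}$. The optimal rate is $\frac{\sigma^2d}{n}$.

Their theorem does not say what happens in a deep model. Patching discards no data, and a deep model can rewrite every token before it predicts. The price might therefore vanish with a second layer, or fall in proportion to the total number of heads.

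We show that, with full attention over the history, neither happens. The price is governed by one integer $K$, which grows by a factor of about $2m+1$ with each layer of $m$ heads. We prove a finite-sample lower bound in terms of $K$ and give constructions that match it. For one head in one layer, our bound also improves the earlier one by a factor of 2, which is best possible. Finally, we show that a causal mask removes the dependence of the required depth on $p$.

## 2. Related Work

Patch tokens are used in **PatchTST** (Nie et al., 2023), **TimesFM** (Das et al., 2024) and **Time-LLM** (Jin et al., 2024). The last of these also places prefix tokens before the patches. The closest result to ours is the one-layer bound of Dange et al. (2024). Chen et al. (2026) show that one layer of patch attention with $m$ heads forecasts through an $N\times p$ coefficient matrix of rank at most $m$. For fixed attention weights, they bound the estimation error using the dimension $m(N+p-m)$ of this class. The same expression appears below with $K$ in place of $m$, where it measures the information that a deep model can extract from its prompt. Zhou et al. (2025) prove a finite-sample gap for linear attention on autoregressive series with sliding-window tokens.

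Without patching, linear attention can implement preconditioned gradient descent (Von Oswald et al., 2023; Ahn et al., 2023; Zhang et al., 2023). Transformers can also whiten their inputs iteratively (Von Oswald et al., 2023; Fu et al., 2024), and one of our constructions borrows a step of this kind. Gatmiry et al. (2024) use the growth of polynomial degree with depth to prove a depth lower bound that is logarithmic in the condition number. Our obstruction is statistical, and is present even for a known isotropic covariance. Ding et al. (2024) find causal attention inferior to full attention for unpatched regression under a gradient descent parametrization. With patches, we find a separation in the opposite direction.

Our lower bound uses two known tools. One is Gaussian conditioning on adaptive matrix-vector products (Bayati & Montanari, 2011; Bolthausen, 2014), which Braverman et al. (2020), among others, use for query lower bounds. The other is the van Trees argument (Gill & Levit, 1995). We prove the versions that we need.

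## 3. ICL for Time Series with Covariates

We use the data model of Dange et al. (2024). Each series has a weight vector $w\sim\mathcal N(0,I_d)$. Its history consists of $n=Np$ examples

$$y_{ij}=w^\top x_{ij}+\eta_{ij},\qquad x_{ij}\sim\mathcal N(0,\Sigma),\quad \eta_{ij}\sim\mathcal N(0,\sigma^2),$$

where $i\in[N]$ is the patch, $j\in[p]$ is the position within it, $\Sigma\succ0$ and $\sigma>0$. The test covariate is $x\sim\mathcal N(0,\Sigma)$. The weight vector, covariates and noises are independent. Patch $i$ is

$$z_i=(x_{i1},y_{i1},\dots,x_{ip},y_{ip})\in\mathbb R^{p(d+1)},$$

and $Z=[z_1,\dots,z_N]$.

The risk of a prediction $\hat y$ is $R=\mathbb E(\hat y-w^\top x)^2$. For $\hat y=\hat w^\top x$ and $\Sigma=I$, this is the error $\mathbb E\|\hat w-w\|^2$ studied by Dange et al. We call $\hat y$ *unbiased* if $\mathbb E[\hat y\mid w,x]=w^\top x$ for all $w$ and $x$.

### 3.1. ICL for Regression with Deep Transformers

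The tokens are the columns of a matrix $H_0$, and the last column is the test token. Layer $\ell\in[L]$ has $m_\ell\ge1$ linear attention heads and computes

$$H_\ell=H_{\ell-1}+\sum_{h=1}^{m_\ell}V_{\ell h}\,H_{\ell-1}MH_{\ell-1}^\top\,W_{\ell h}\,H_{\ell-1}.\tag{1}$$

Here $M=\operatorname{diag}(1,\dots,1,0)$, so every token attends to all tokens except the test token. The width and the weights are unrestricted, and may depend on $N,p,d,\Sigma,\sigma$. We consider three variants.

1. **Plain.** The input is $H_0=E\,[z_1,\dots,z_N,(x,0,\dots,0)]$ for an embedding matrix $E$. The prediction is a linear function of the last column of $H_L$. The case $L=m_1=1$ contains the model of Dange et al.
2. **Augmented.** Patch $i$ is embedded as $Ez_i+e_i$, with arbitrary positional encodings $e_i$. Any number of fixed prefix tokens may be added. The test token is any affine function of $x$. The prediction is any measurable function of the last column of $H_L$. Every Plain model is an Augmented model.
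3. **Causal.** This is the Augmented model, except that no token attends to later tokens.

### 3.2. Patched Transformers

Define

$$K=K(m_1,\dots,m_L)=\frac12\Big(\prod_{\ell=1}^L(2m_\ell+1)-1\Big),\qquad \nu=n-(N-K)_+(p-K)_+ .$$

An empty list of layers has $K=0$. Let $R^*_{\rm aug}$ and $R^*_{\rm plain}$ be the infimal risks of the first two variants with the given head counts. Our main theorem identifies $\nu$ as the effective sample size.

**Theorem 3.1.**

*(a) Every Augmented model satisfies*

$$R\ \ge\ \operatorname{tr}\Big[\Big(\Sigma^{-1}+\frac{\nu}{\sigma^2}I\Big)^{-1}\Big].$$

*If the model is unbiased, then $\mathbb E[(\hat y-w^\top x)^2\mid w]\ge\sigma^2d/\nu$ for every $w$. For a Plain model with one layer, both bounds also hold with $N\min\{m_1,p\}$ in place of $\nu$.*

*(b) There is a constant $C$, depending only on $d,\Sigma,\sigma$, such that for all $N\ge1$, $p\ge2$, $L\ge1$ and $m_1,\dots,m_L$,*

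$$\big(1-Cn^{-1/2}\big)\frac{\sigma^2d}{\nu}\ \le\ R^*_{\rm aug}\ \le\ \big(1+Cn^{-1/4}\big)\frac{\sigma^2d}{\nu}.$$

*(Proof in Appendices A.1 and A.2.)*

**Remark:** For one unbiased Plain head, part (a) gives $\sigma^2dp/n$, twice the bound of Dange et al. This constant cannot be raised: for $\Sigma=I$, the estimate $\hat w=\frac1N\sum_ix_{i1}y_{i1}$ attains it at $w=0$.

The exponential gain from depth does not rely on prefix tokens or on a nonlinear output head.

**Theorem 3.2.** *Fix $p$, $L\ge2$ and the head counts, and let $K_0=m_1m_2\,(K(m_3,\dots,m_L)+1)$. Then $K_0\ge K/9$, and*

$$\max\Big\{1,\frac pK\Big\}\le\liminf_{N\to\infty}\frac{nR^*_{\rm plain}}{\sigma^2d}\le\limsup_{N\to\infty}\frac{nR^*_{\rm plain}}{\sigma^2d}\le\max\Big\{1,\frac p{K_0}\Big\}.$$

*(Proof in Appendix A.3.)*

The lower bound holds because the last column of $H_L$ can be evaluated with $K$ products by $Z$ and $K$ products by $Z^\top$, whatever the width. These products leave a large Gaussian block of the data unseen. The upper bounds use each head twice, once on each side of the Gram matrix that the next layer reads. Together with the residual connection, this gives the factor $2m_\ell+1$.

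### 3.3. Causal Attention

In a single layer, causal and full attention give the same prediction. In deeper models they differ, and Theorem 3.1(a) does not extend to causal attention.

**Proposition 3.3.** *For all $N$ and $p$, a two-layer Causal model with $m_1=d(d+3)/2$, $m_2=1$ and no prefix tokens outputs the Bayes prediction $\mathbb E[w^\top x\mid Z,x]$ exactly. (Proof in Appendix A.4.)*

## 4. Worked Examples

We apply the results to three design questions. All numbers below are evaluations of the formulas above.

**How deep must a patched model be?** Fix $p\ge2$, use $m$ heads per layer, and let $N\to\infty$. Augmented models reach the optimal risk $(1+o(1))\sigma^2d/n$ if and only if

$$L\ge L^*=\lceil\log_{2m+1}(2p+1)\rceil .$$

Plain models need at least $L^*$ layers, and $L^*+2$ layers suffice. For $p=32$, the exact penalty $\max\{1,p/K\}$ of Augmented models is as follows.

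| | $L=1$ | $L=2$ | $L=3$ | $L=4$ |
|---|---|---|---|---|
| $m=1$ | 32 | 8 | 32/13 | 1 |
| $m=2$ | 16 | 8/3 | 1 | 1 |
| $m=4$ | 8 | 1 | 1 | 1 |

**How should heads be allocated?** In the table, four heads in one layer leave a penalty of 8. The same four heads spread over four layers leave none.

**Does the type of attention matter?** Take the head counts of Proposition 3.3 and fix $d$. With full attention, the penalty grows linearly in $p$. With causal attention, there is no penalty.

## 5. Conclusion

We determined the effective sample size of patched linear transformers with full attention, for every depth and number of heads. Removing the cost of patching takes $\log_{2m+1}p+O(1)$ layers of $m$ heads, while two causal layers with $O(d^2)$ heads and a nonlinear output head suffice.

Like the theorem they extend, these results concern independent Gaussian examples and linear attention with no nonlinear map before or between the layers. The upper bounds show that good weights exist, and do not address training or numerical precision. For Plain models with $p>K_0$, the constant is determined only within a factor of 9.

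## References

Ahn, K., Cheng, X., Daneshmand, H., and Sra, S. Transformers learn to implement preconditioned gradient descent for in-context learning. In *NeurIPS*, 2023.

Bayati, M. and Montanari, A. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 2011.

Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 2014.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. In *COLT*, 2020.

Chen, J., Chen, L., and Wang, W. Patch attention wisely: Understanding patch length in attention-based forecasting. arXiv:2611.08160, 2026.

Dange et al. Transformer designs for in-context learning in foundation models for time series forecasting with covariates. In *ICML Workshops: TF2M*, 2024.

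Das, A., Kong, W., Sen, R., and Zhou, Y. A decoder-only foundation model for time-series forecasting. In *ICML*, 2024.

Ding, N., Levinboim, T., Wu, J., Goodman, S., and Soricut, R. CausalLM is not optimal for in-context learning. In *ICLR*, 2024.

Fu, D., Chen, T.-Q., Jia, R., and Sharan, V. Transformers learn to achieve second-order convergence rates for in-context linear regression. In *NeurIPS*, 2024.

Gatmiry, K., Saunshi, N., Reddi, S. J., Jegelka, S., and Kumar, S. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

Jin, M., et al. Time-LLM: Time series forecasting by reprogramming large language models. In *ICLR*, 2024.

Nie, Y., Nguyen, N. H., Sinthong, P., and Kalagnanam, J. A time series is worth 64 words: Long-term forecasting with transformers. In *ICLR*, 2023.

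Van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 2000.

Von Oswald, J., et al. Transformers learn in-context by gradient descent. In *ICML*, 2023.

Zhang, R., Frei, S., and Bartlett, P. L. Trained transformers learn linear models in-context. arXiv:2306.09927, 2023.

Zhou, Y., Wang, Y., Goel, S., and Zhang, A. R. Why do transformers fail to forecast time series in-context? arXiv:2510.09776, 2025.

## A. Theoretical results

We begin with a change of coordinates. Multiply all covariates by $\Sigma^{-1/2}$ and $w$ by $\Sigma^{1/2}$. The risk is unchanged, and so are the model classes, because the embeddings can absorb this map. **From now on, the covariates are $\mathcal N(0,I)$ and $w\sim\mathcal N(0,\Sigma)$.** We write $S=ZZ^\top$. The letter $C$ denotes constants that depend only on $d,\Sigma,\sigma$.

### A.1. The lower bound

For a matrix $H$, call $Ha$ a *right product* and $H^\top b$ a *left product*. A sequence of products is *adaptive* if each vector is a measurable function of the earlier answers.

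**Lemma A.1.** *For fixed $x$, the prediction of an Augmented model is a function of the answers to an adaptive sequence of $K$ right products and $K$ left products with $Z$.*

*Proof.* Write $H=H_{\ell-1}$ and drop the index $\ell$ from the weights. By (1),

$$H_\ell a=c+\sum_hV_hHMH^\top W_hc,\qquad\text{where }c=Ha,$$

$$H_\ell^\top b=H^\top\Big(b+\sum_hW_h^\top HM^\top H^\top V_h^\top b\Big).$$

So one product with $H_\ell$ costs $m_\ell+1$ products with $H_{\ell-1}$ of the same type and $m_\ell$ of the other type. Passing down one layer multiplies the total number of products by $2m_\ell+1$. It preserves the number of right products minus the number of left products.

The last column of $H_L$ is one right product. It therefore costs $K+1$ right products and $K$ left products with $H_0$. The first of these returns the test token, which does not involve $Z$. We have $H_0=F(x)+EZ\Pi$, where $F(x)$ does not depend on $Z$ and the fixed matrix $\Pi$ places the patches in their columns. Each remaining product thus costs one product with $Z$ of the same type. □

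The next lemma is the standard Gaussian conditioning argument.

**Lemma A.2.** *Let $G$ have independent standard Gaussian entries, and let $\mathcal T$ list the answers to an adaptive sequence of products $Ga$ and $G^\top b$. Let $Q$ and $P$ be the orthogonal projections onto the orthogonal complements of the vectors $a$ and of the vectors $b$, respectively. Then $G-PGQ$ is a function of $\mathcal T$. Given $\mathcal T$, the matrix $PGQ$ has the law of $PG'Q$, where $G'$ is an independent copy of $G$.*

*Proof.* The first claim follows from $G-PGQ=G(I-Q)+(I-P)GQ$.

For the second claim, use induction and condition on the earlier answers. Suppose the next product is $Ga$. If $Qa=0$, its answer is already known. Otherwise let $\hat a=Qa/\|Qa\|$. The answer then carries the same information as $PG\hat a$. By the induction hypothesis, this vector is conditionally independent of $PG(Q-\hat a\hat a^\top)$. The new value of $Q$ is $Q-\hat a\hat a^\top$, so the claim persists. Left products follow by transposition. □

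For $u\in\mathbb R^d$, the score in direction $u$ is

$$\Lambda=\sigma^{-2}\sum_{i,j}(u^\top x_{ij})(y_{ij}-w^\top x_{ij}).$$

A subscript $w$ denotes conditioning on both $w$ and $x$. We have $\mathbb E_w\Lambda=0$ and $\operatorname{Var}_w\Lambda=n\|u\|^2/\sigma^2$.

**Lemma A.3.** *Every Augmented model with $\mathbb E_w\hat y^2<\infty$ satisfies*

$$\operatorname{Cov}_w(\hat y,\Lambda)^2\le\frac{\nu\|u\|^2}{\sigma^2}\operatorname{Var}_w\hat y.\tag{2}$$

*For a Plain model with one layer, (2) also holds with $N\min\{m_1,p\}$ in place of $\nu$.*

*Proof.* Assume $u\neq0$. Let $G$ have columns $(x_{i1},\eta_{i1}/\sigma,\dots,x_{ip},\eta_{ip}/\sigma)$. It is a standard Gaussian matrix, and $Z=B_wG$ for a matrix $B_w$ determined by $w$. Moreover,

$$\Lambda=\operatorname{tr}(G^\top AG),\qquad A=I_p\otimes\frac1{2\sigma}\begin{pmatrix}0&u\\u^\top&0\end{pmatrix}.$$

The nonzero eigenvalues of $A$ are $\pm\|u\|/(2\sigma)$, each with multiplicity $p$.

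Since $w$ is fixed, each product with $Z$ is obtained from one product with $G$ of the same type. By Lemma A.1, $\hat y$ is a function of a list $\mathcal T$ as in Lemma A.2, and the ranges of $P$ and $Q$ have codimension at most $K$.

Given $\mathcal T$, the score is distributed as a constant, plus a linear function of $G'$, plus $\operatorname{tr}(QG'^\top PAPG'Q)$. The linear and quadratic terms are uncorrelated. Hence

$$\operatorname{Var}_w(\Lambda\mid\mathcal T)\ge2\operatorname{rank}(Q)\,\|PAP\|_F^2 .$$

The eigenspace of each nonzero eigenvalue of $A$ meets the range of $P$ in dimension at least $(p-K)_+$. Vectors in this intersection are eigenvectors of $PAP$ with the same eigenvalue. So $\|PAP\|_F^2\ge(p-K)_+\|u\|^2/(2\sigma^2)$, and

$$\operatorname{Var}_w(\Lambda\mid\mathcal T)\ge(N-K)_+(p-K)_+\|u\|^2/\sigma^2 .$$

The law of total variance gives $\operatorname{Var}_w\mathbb E_w[\Lambda\mid\mathcal T]\le\nu\|u\|^2/\sigma^2$. Since $\operatorname{Cov}_w(\hat y,\Lambda)=\operatorname{Cov}_w(\hat y,\mathbb E_w[\Lambda\mid\mathcal T])$, Cauchy–Schwarz proves (2).

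For one Plain layer, $\hat y=c+\operatorname{tr}(G^\top FG)$, where $c$ and $F$ depend only on $w$ and $x$, and $F$ is symmetric of rank at most $2m_1$. Then $\operatorname{Var}_w\hat y=2N\|F\|_F^2$, and

$$|\operatorname{Cov}_w(\hat y,\Lambda)|=2N|\operatorname{tr}(FA)|\le2N\sqrt{2m_1}\,\|F\|_F\,\frac{\|u\|}{2\sigma}.$$

This is (2) with $Nm_1$ in place of $\nu$. Cauchy–Schwarz alone gives it with $Np$. □

*Proof of Theorem 3.1(a).* We use only (2), so the argument also covers the one-layer refinement.

Fix $x$, and assume that the conditional risk $R_x=\mathbb E[(\hat y-w^\top x)^2\mid x]$ is finite, since otherwise the bound on $R_x$ below is trivial. The variable

$$\Lambda-u^\top\Sigma^{-1}w=u^\top\Big[\sigma^{-2}\sum_{i,j}x_{ij}y_{ij}-\Big(\Sigma^{-1}+\sigma^{-2}\sum_{i,j}x_{ij}x_{ij}^\top\Big)w\Big]$$

has mean zero given $Z$, by the formula for the Gaussian posterior mean. It is therefore orthogonal to $\hat y$. Also $\mathbb E[(w^\top x)\Lambda]=0$ and $\mathbb E[(w^\top x)\,u^\top\Sigma^{-1}w]=u^\top x$. Writing $b(w)=\mathbb E_w\hat y-w^\top x$ for the bias, we get

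$$u^\top x=\mathbb E\big[(\hat y-w^\top x)(\Lambda-u^\top\Sigma^{-1}w)\big]=\mathbb E\big[\operatorname{Cov}_w(\hat y,\Lambda)-b(w)\,u^\top\Sigma^{-1}w\big].$$

Let $J=\Sigma^{-1}+\nu\sigma^{-2}I$. Since $R_x=\mathbb E[\operatorname{Var}_w\hat y+b(w)^2]$, inequality (2) and Cauchy–Schwarz give

$$(u^\top x)^2\le R_x\cdot u^\top Ju .$$

Taking $u=J^{-1}x$ yields $R_x\ge x^\top J^{-1}x$. Averaging over $x$ gives $R\ge\operatorname{tr}J^{-1}$.

Now let $\hat y$ be unbiased, and fix $w,x$ with $\mathbb E_w\hat y^2<\infty$. Let $\rho_t$ be the likelihood ratio of $Z$ under $w+tu$ to $Z$ under $w$. For small $t$,

$$\mathbb E_w\rho_t^2=(1-2t^2\|u\|^2/\sigma^2)^{-n/2},\qquad \mathbb E_w[\rho_t\Lambda]=tn\|u\|^2/\sigma^2 .$$

Expanding the square shows that $(\rho_t-1)/t\to\Lambda$ in $L^2$ as $t\to0$. Unbiasedness gives $\mathbb E_w[\hat y(\rho_t-1)/t]=u^\top x$, so $\operatorname{Cov}_w(\hat y,\Lambda)=u^\top x$. Taking $u=x$ in (2) gives $\operatorname{Var}_w\hat y\ge\sigma^2\|x\|^2/\nu$. Averaging over $x$ completes the proof. □

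### A.2. The matching upper bound

We first show that an Augmented model can make use of $K$ separate products with $S$.

**Lemma A.4.** *Let $v_1,\dots,v_K\in\mathbb R^{p(d+1)}$ be affine functions of $x$, and let $\phi$ be measurable. Then $R^*_{\rm aug}$ is at most the risk of $\phi(x,Sv_1,\dots,Sv_K)$.*

*Proof.* We divide the token coordinates into blocks. The block $u_0$ has dimension $r_0=p(d+1)$. For each head $(\ell,h)$, add two blocks $c_{\ell h}$ and $g_{\ell h}$ of dimension $r_{\ell-1}$. Put

$$u_\ell=(u_{\ell-1},c_{\ell1},g_{\ell1},\dots,c_{\ell m_\ell},g_{\ell m_\ell}),\qquad r_\ell=(2m_\ell+1)r_{\ell-1}.$$

The input tokens are as follows, with all unspecified entries equal to zero.

- Patch $i$ has $u_0=z_i$.
- For each head $(\ell,h)$ there are $r_{\ell-1}$ prefix tokens, whose blocks $g_{\ell h}$ are the standard basis vectors.
- The test token stores $x$ in a separate block. Each of its blocks $g_{\ell h}$ is an affine function of $x$ that we may choose freely.

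Let $S_\ell$ be the sum of $u_\ell u_\ell^\top$ over all tokens except the test token, taken after layer $\ell$. Thus $S_0=S$. Head $(\ell,h)$ uses $u_{\ell-1}$ as key and value and $g_{\ell h}$ as query, and writes $c_{\ell h}=S_{\ell-1}g_{\ell h}$. This changes only its own prefix tokens and the test token. Therefore

$$S_\ell=S_{\ell-1}\oplus\bigoplus_{h=1}^{m_\ell}\begin{pmatrix}S_{\ell-1}^2&S_{\ell-1}\\S_{\ell-1}&I\end{pmatrix}.\tag{3}$$

At the end, the test token holds $x$ and, for each $\ell$, the products of $S_{\ell-1}$ with $m_\ell$ freely chosen affine vectors.

A *budget* specifies a number of products with each matrix $S_\ell$. Its *value* is the infimal risk of measurable functions of $x$ and of that many products, over all choices of affine vectors. We have shown that $R^*_{\rm aug}$ is at most the value of the budget with $m_\ell$ products by $S_{\ell-1}$ for each $\ell$.

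We claim that replacing one product by $S_\ell$ with $2m_\ell+1$ products by $S_{\ell-1}$ cannot lower the value. Take any predictor of finite risk for the new budget, and call its $2m_\ell+1$ new vectors $v,a_1,b_1,\dots,a_{m_\ell},b_{m_\ell}$. Bounded continuous functions are dense in $L^2$ of the law of its arguments. At an arbitrarily small cost in risk, we may therefore assume that the predictor is bounded and continuous.

By (3), the single product of $S_\ell$ with $(v,\delta a_1,b_1,\dots,\delta a_{m_\ell},b_{m_\ell})$ consists of

$$S_{\ell-1}v,\qquad S_{\ell-1}b_h+\delta S_{\ell-1}^2a_h,\qquad\delta S_{\ell-1}a_h+b_h\qquad(h\in[m_\ell]).$$

For $\delta>0$, this product and $x$ determine $S_{\ell-1}v$ and each $S_{\ell-1}a_h$ exactly. They determine each $S_{\ell-1}b_h$ up to an error that tends to zero pointwise as $\delta\to0$. Substitute these values into the predictor. By dominated convergence, the resulting risk tends to the risk of that predictor. This proves the claim.

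Repeating the replacement leaves $\sum_\ell m_\ell\prod_{i<\ell}(2m_i+1)=K$ products with $S_0$. □

Let $k=\min\{K,N,p\}$, so that $\nu=k(N+p-k)$. We give two estimators, each using $k$ products. If $s_{ij}=z_i^\top v_j$, then $Sv_j$ lists $\sum_ix_{ij'}s_{ij}$ and $\sum_iy_{ij'}s_{ij}$ for all positions $j'$.

**Lemma A.5 (long patches).** *If $kp>d+1$, then*

$$R^*_{\rm aug}\le\frac{\sigma^2d}{\nu-2}\cdot\frac{kp-2}{kp-d-1}.$$

*Proof.* Choose $v_j$ so that $s_{ij}=x_{ij}^\top x$ for $j\le k$. Condition on $x\ne0$, and rotate coordinates so that $x=\|x\|e_1$. Let $X_j\in\mathbb R^{N\times d}$ and $Y_j\in\mathbb R^N$ hold the data at position $j$. Let $\xi_j=X_je_1$ and $\Xi=[\xi_1,\dots,\xi_k]$.

The products reveal $\Xi^\top X_j$ and $\Xi^\top Y_j$ for every $j\le p$. In particular they reveal $\Xi^\top\Xi$, which is almost surely invertible. Put $U=\Xi(\Xi^\top\Xi)^{-1/2}$. We can then compute $U^\top X_j$ and $U^\top Y_j$, and stack them over $j$ into $\tilde X\in\mathbb R^{kp\times d}$ and $\tilde Y\in\mathbb R^{kp}$. Since $U$ has orthonormal columns, $\tilde Y-\tilde Xw\sim\mathcal N(0,\sigma^2I)$ given the covariates and $w$.

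We predict by least squares on $(\tilde X,\tilde Y)$. Let $c$ be the first column of $\tilde X$, and let $P$ project onto the orthogonal complement of the other columns. Given the covariates, the mean squared error is $\sigma^2\|x\|^2/\|Pc\|^2$. Now

$$\|c\|^2=\sum_{j\le k}\|\xi_j\|^2+\sum_{j>k}\|U^\top\xi_j\|^2$$

is chi-squared with $kN+k(p-k)=\nu$ degrees of freedom. So $\mathbb E\|c\|^{-2}=1/(\nu-2)$.

The other $d-1$ columns are standard Gaussian and independent of $c$. Hence $\|Pc\|^2/\|c\|^2$ is independent of $c$ and has law $\mathrm{Beta}(\frac{kp-d+1}2,\frac{d-1}2)$, or equals 1 if $d=1$. Its reciprocal has mean $(kp-2)/(kp-d-1)$. Finally $\mathbb E\|x\|^2=d$, and Lemma A.4 applies. □

The second estimator corrects a rough pilot estimate, as in classical one-step estimation (Van der Vaart, 2000). We obtain the pilot by tilting one vector slightly, so that it costs no additional product.

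**Lemma A.6 (many patches).** *If $p\ge2$, then $R^*_{\rm aug}\le\frac{\sigma^2d}{kN}(1+CN^{-1/3})$.*

*Proof.* Let $t=N^{-1/6}$. Choose the vectors so that $s_{i1}=x_{i1}^\top x+t\,y_{i2}$, and $s_{ij}=x_{ij}^\top x$ for $2\le j\le k$. From the products, compute

$$\hat a=\frac1{kN}\sum_{i}\sum_{j\le k}x_{ij}s_{ij},\qquad\hat b=\frac1{kN}\sum_{i}\sum_{j\le k}y_{ij}s_{ij},\qquad w_0=\frac1{tN}\sum_ix_{i2}s_{i1}.$$

Predict $\hat y=\hat b-w_0^\top(\hat a-x)$. Then $\hat y-w^\top x=\zeta+(w-w_0)^\top(\hat a-x)$, where

$$\zeta=\frac1{kN}\sum_{i}\sum_{j\le k}\eta_{ij}x_{ij}^\top x+\frac t{kN}\sum_i\eta_{i1}y_{i2}.$$

The first sum is odd in $x$ and the second does not involve $x$, so they are orthogonal. Hence $\mathbb E\zeta^2\le\frac{\sigma^2d}{kN}(1+Ct^2)$. Next,

$$\hat a-x=\frac1{kN}\sum_{i}\sum_{j\le k}(x_{ij}x_{ij}^\top-I)x+\frac t{kN}\sum_ix_{i1}y_{i2},$$

$$w_0-w=\frac1{tN}\sum_ix_{i2}x_{i1}^\top x+\frac1N\sum_i(x_{i2}y_{i2}-w).$$

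Given $w$ and $x$, each of these four sums has independent centered terms. Their fourth moments are bounded by a fixed polynomial in $\|w\|$ and $\|x\|$. Thus $\|\hat a-x\|_{L^4}\le C/\sqrt{kN}$ and $\|w_0-w\|_{L^4}\le C/(t\sqrt N)$. The triangle inequality and Hölder's inequality give

$$\|\hat y-w^\top x\|_{L^2}\le\sqrt{\frac{\sigma^2d}{kN}}\Big(1+Ct^2+\frac C{t\sqrt N}\Big).$$

Both $t^2$ and $1/(t\sqrt N)$ equal $N^{-1/3}$. Lemma A.4 completes the proof. □

*Proof of Theorem 3.1(b).* We have $\nu\ge\max\{N,p\}\ge\sqrt n$. Part (a) gives $R^*_{\rm aug}\ge\sigma^2d/(\nu+\sigma^2\|\Sigma^{-1}\|)$, which implies the lower estimate.

For the upper estimate, bounded values of $n$ are covered by the zero predictor and a large enough $C$. So let $n$ be large. If $p\ge N^{1/3}$, then $p\ge n^{1/4}$, and Lemma A.5 gives $R^*_{\rm aug}\le(1+C/p)\sigma^2d/\nu$. If $p<N^{1/3}$, then $p/N\le N^{-1/3}\le n^{-1/4}$. Since $\nu\le kN(1+p/N)$, Lemma A.6 gives the claim. □

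### A.3. Plain transformers

*Proof of Theorem 3.2.* The lower bound follows from Theorem 3.1(a), because $\nu/N\to\min\{K,p\}$. Let $K'=K(m_3,\dots,m_L)$. Then $2K+1\le9m_1m_2(2K'+1)\le18K_0$, so $K_0\ge K/9$.

In this proof, put $k=\min\{p,K_0\}$. We construct models whose risk, multiplied by $N$, comes arbitrarily close to $\sigma^2d/k$. Layer 1 pools groups of positions. Layer 2 expresses the pooled estimate through differences that are close to zero. Each later layer merges these differences $2m_\ell+1$ at a time.

**Notation.** A *channel* is a fixed linear function of a token's state. The input channels at position $j$ are $x_j$ and $y_j$. Linear combinations of channels need no extra layer, since later weights can absorb them. For channels $a$ and $b$, let

$$\langle a,b\rangle=\frac1N\sum_{i=1}^Na(i)\,b(i)^\top,$$

where $a(i)$ is the value of $a$ on patch $i$. We specify a head by a list of key-query pairs $(\kappa,q)$ of channels. For any value channel $c$, the head produces the new channel

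$$T[c]=\sum_{(\kappa,q)}\langle c,\kappa\rangle\,q .$$

One head can do this for any number of values at once. In (1), view channels as matrices, take $W=\frac1N\sum\kappa^\top q$, and let $V$ copy the values into unused coordinates.

Every channel has the form $\Theta z$, where $z$ is the token's input and $\Theta$ is a polynomial in the entries of $S/N$. The same $\Theta$ applies to all tokens, including the test token.

We write $O_1$ and $O_2$ for random matrices whose $L^q$ norms are $O(N^{-1/2})$ and $O(N^{-1})$, respectively, for every finite $q$. The constants may depend on anything except $N$. By Hölder's inequality, $O_1O_1=O_2$, and both classes are stable under multiplication by polynomials in $w$, $x$ and $S/N$. Standard moment bounds for sums of independent centered variables show that the following are all $O_1$:

$$\Delta_j=\langle x_j,x_j\rangle-I,\qquad\langle x_j,x_{j'}\rangle\quad(j\ne j'),\qquad\langle x_j,\eta_{j'}\rangle\quad(\text{all }j,j').$$

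Here $\eta_j=y_j-w^\top x_j$ is used only in the analysis. Put $\zeta_j=\langle x_j,\eta_j\rangle$. Finally, $\mathcal R_j$ denotes any expression of the form $\sum_{j'\ne j}O_1x_{j'}+O_2z$. Note that

$$\langle x_j+O_1z,\ \mathcal R_j\rangle=O_2 .\tag{4}$$

**Layer 1.** Let $s=\lceil k/m_1\rceil\le m_2(K'+1)$. Relabel the positions so that the test token has $x_s=x$ and all other inputs zero. Partition $[k]$ into sets $I_1,\dots,I_s$ with $j\in I_j$ and $|I_j|\le m_1$.

For each $j$ with $|I_j|\ge h$, head $h$ has the pair $(x_t,x_j)$, where $t$ is the $h$-th element of $I_j$. With values $x_t$ and $y_t$, it produces

$$\hat x_t=(I+\Delta_t)x_j+\mathcal R_j,\qquad\hat y_t=w^\top\hat x_t+\zeta_t^\top x_j+\mathcal R_j .$$

Let $\bar x_j,\bar y_j,\bar\Delta_j,\bar\zeta_j$ be the averages of $\hat x_t,\hat y_t,\Delta_t,\zeta_t$ over $t\in I_j$. Define

$$a_j=3x_j-\bar x_j-\hat x_j=(I-\bar\Delta_j-\Delta_j)x_j+\mathcal R_j .$$

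By (4),

$$\langle a_j,\bar x_j\rangle=(I-\bar\Delta_j-\Delta_j)(I+\Delta_j)(I+\bar\Delta_j)+O_2=I+O_2,\tag{5}$$

and hence

$$\beta_j:=\langle a_j,\bar y_j\rangle=w+\bar\zeta_j+O_2 .$$

Also $\langle a_j,\bar y_{j'}\rangle=O_1$ for $j\ne j'$. Our aim is to output approximately $\beta^\top x$, where

$$\beta=\sum_{j=1}^s\frac{|I_j|}k\beta_j=w+\frac1k\sum_{t\le k}\zeta_t+O_2 .\tag{6}$$

**Layer 2.** Write $m=m_2$. Let $\mathcal A$ be the set of positive multiples of $m$ that are less than $s$, so that $|\mathcal A|\le K'$. Summation by parts gives

$$\beta=\beta_1+\sum_{i=2}^s\tau_i(\beta_i-\beta_{i-1}),\qquad\tau_i=\sum_{j\ge i}|I_j|/k .$$

Group $\beta_1$ with the terms $i\le m$. For each $j\in\mathcal A$, group the terms $j<i\le j+m$. This gives constants $c_{jh}$ such that

$$\beta=\sum_{h=1}^mc_{0h}\beta_h+\sum_{j\in\mathcal A}\sum_{h=0}^mc_{jh}\beta_{j+h},\qquad\sum_{h=0}^mc_{jh}=0\quad(j\in\mathcal A).$$

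Throughout this step, terms and pairs with an index above $s$ are omitted.

Head $h$ has the pair $(a_h,x_s)$ and the pairs $(a_{j+h},\bar x_j)$ for $j\in\mathcal A$. Its keys have distinct indices, and $s\notin\mathcal A$. So for $j\in\mathcal A$,

$$T_h[\bar y_{j+h}]=\beta_{j+h}^\top\bar x_j+\mathcal R_j .$$

Define the channels

$$b_j=c_{j0}\bar y_j+\sum_{h=1}^mc_{jh}T_h[\bar y_{j+h}]\quad(j\in\mathcal A),\qquad o=\sum_{h=1}^mc_{0h}T_h[\bar y_h].$$

By (4) and (5), $\langle a_j,b_j\rangle=\sum_{h=0}^mc_{jh}\beta_{j+h}+O_2$. Each channel combined in $b_j$ equals $w^\top x_j+O_1z$, and the coefficients sum to zero. Hence $b_j=O_1z$.

On the test token, $\bar x_j=O_1$ for $j\in\mathcal A$, so there $T_h[\bar y_h]=\beta_h^\top x+O_2$. It follows that the quantity

$$\Phi=o(\text{test})+\sum_{j\in\mathcal A}\langle a_j,b_j\rangle^\top x$$

equals $\beta^\top x+O_2$ after layer 2.

**Layers 3 to $L$.** We maintain a set $\mathcal A\subseteq[s-1]$, channels $a_j,b_j$ for $j\in\mathcal A$, and an output channel $o$. Before layer $\ell$, they satisfy $|\mathcal A|\le K(m_\ell,\dots,m_L)$ and

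$$a_j=x_j+O_1z,\qquad b_j=\sum_{t\in D_j}\gamma_tg_t+O_1z .\tag{7}$$

Here $g_t$ is the first coordinate of $x_t$, the $\gamma_t$ are constants, and the $D_j$ are disjoint subsets of $[s-1]\setminus\mathcal A$. After layer 2, this holds with $D_j=\emptyset$. Property (7) implies, for $j,j'\in\mathcal A$, that

$$\langle a_j,b_{j'}\rangle=O_1\ \text{ always},\qquad\langle a_j,a_{j'}\rangle=O_1\ \text{ and }\ \langle b_j,b_{j'}\rangle=O_1\ \text{ if }j\ne j'.\tag{8}$$

Write $m=m_\ell$. We have $K(m_\ell,\dots,m_L)=m+(2m+1)K(m_{\ell+1},\dots,m_L)$. So we can split $\mathcal A$ into at most $m$ single indices $f(h)$ and at most $K(m_{\ell+1},\dots,m_L)$ teams. Each team has a leader $j$ and at most $2m$ other members, labelled $l(j,h)$ and $r(j,h)$ for $h\in[m]$. Terms for missing indices are omitted.

Head $h$ has the pair $(a_{f(h)},x_s)$ and, for every leader $j$, the two pairs

$$(b_{l(j,h)},\,g_{l(j,h)}),\qquad(a_{r(j,h)},\,x_j).$$

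Its keys have distinct indices, and its queries lie at distinct positions. For a constant $\lambda>0$ chosen below, set

$$a_j'=a_j+\lambda\sum_hT_h[a_{l(j,h)}],$$

$$b_j'=b_j+\lambda^{-1}\sum_hg_{l(j,h)}+\sum_hT_h[b_{r(j,h)}],$$

$$o'=o+\sum_hT_h[b_{f(h)}].$$

The new set $\mathcal A$ consists of the leaders. By (8), every coefficient in $T_h[a_{l(j,h)}]$ and $T_h[b_{r(j,h)}]$ is $O_1$. So (7) persists, with $D_j'=D_j\cup\{l(j,h):h\in[m]\}$.

We now compute the change in $\Phi$. Abbreviate $f=f(h)$, $l=l(j,h)$ and $r=r(j,h)$.

- On the test token, every query of head $h$ other than $x_s$ vanishes. So $T_h[b_f]=\langle a_f,b_f\rangle^\top x$ there.
- The only query of head $h$ at position $j$ is $x_j$. Each other query has an $O_1$ coefficient and an $O_1$ inner product with $a_j$. So $\langle a_j,T_h[b_r]\rangle=\langle a_r,b_r\rangle+O_2$.
- The only query of head $h$ at a position in $D_j'$ is $g_l$, and $\langle g_l,b_j'\rangle=\lambda^{-1}+O_1$. In the same way, $\lambda\langle T_h[a_l],b_j'\rangle=\langle a_l,b_l\rangle+O_2$.

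Expanding $\langle a_j',b_j'\rangle=\langle a_j,b_j'\rangle+\langle a_j'-a_j,b_j'\rangle$ therefore gives

$$\langle a_j',b_j'\rangle=\sum_{i\in\text{team of }j}\langle a_i,b_i\rangle+\lambda^{-1}\sum_h\langle a_j,g_{l(j,h)}\rangle+O_2 .$$

Thus $\Phi$ changes by $\lambda^{-1}\sum_{j,h}\langle a_j,g_{l(j,h)}\rangle^\top x+O_2$. By (7), the sum in this expression is $O_1$, and it does not depend on the current $\lambda$. Given $\varepsilon>0$, we can therefore choose $\lambda$, independently of $N$, so that the change has $L^2$ norm at most $\varepsilon N^{-1/2}+O(N^{-1})$. We make this choice for each layer in turn.

**The output.** After layer $L$, the set $\mathcal A$ is empty, so the prediction $\hat y=o(\text{test})$ equals $\Phi$. We have $\mathbb E(\frac1k\sum_{t\le k}\zeta_t^\top x)^2=\sigma^2d/(kN)$. With (6), this gives

$$\|\hat y-w^\top x\|_{L^2}\le\sqrt{\frac{\sigma^2d}{kN}}+\frac{L\varepsilon}{\sqrt N}+O(N^{-1}).$$

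Letting $N\to\infty$ and then $\varepsilon\to0$ yields $\limsup nR^*_{\rm plain}/(\sigma^2d)\le p/k=\max\{1,p/K_0\}$. □

### A.4. Causal transformers

*Proof of Proposition 3.3.* The posterior mean of $w$ is a function of the $d(d+3)/2$ distinct entries of $\sum_{i,j}x_{ij}x_{ij}^\top$ and $\sum_{i,j}x_{ij}y_{ij}$. Each entry equals $\sum_iz_i^\top Bz_i$ for a fixed symmetric matrix $B$.

Give every token a coordinate equal to 1, and store $x$ in a separate block of the test token. For each $B$, use one head in the first layer, with score $z_{i'}^\top Bz_i$ and value 1. Under the causal mask, it writes $t_i=\sum_{i'\le i}z_{i'}^\top Bz_i$ into patch $i$.

The head of the second layer has constant score 1. It gives the test token $\bar z=\sum_iz_i$ and all the sums $\sum_it_i$. Since $B$ is symmetric,

$$2\sum_it_i-\bar z^\top B\bar z=\sum_iz_i^\top Bz_i .$$

The output head can therefore recover every required entry and return the Bayes prediction. □
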